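# Approximating the ε-Efficient Set of a Tame MOP at Every Tolerance, and the Quasianalytic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when stochastic search can recover the set of ε-efficient solutions of a multi-objective optimization problem in the Hausdorff sense. The convergence theorem of Schütze, Coello and Talbi requires several non-degeneracy assumptions. We present an archiving strategy that needs none of them if the problem is tame, that is, continuous on a compact domain and definable in an exponentially bounded o-minimal structure. It converges with probability one for every tolerance with positive entries, provided that the generator visits every open part of the domain infinitely often. The archive can be made to grow arbitrarily slowly. For polynomially bounded structures, a selection from the stored sample attains a polynomial rate with a problem-dependent exponent. Finally, for two or more objectives on a cube, we show that a Denjoy–Carleman smoothness class admits a convergent black-box algorithm if and only if it is quasianalytic.

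**Key-words:** multi-objective optimization, ε-efficient solutions, archiving, Hausdorff convergence, o-minimal structures, quasianalytic classes.

## 1 Introduction

Approximate solutions of multi-objective optimization problems (MOPs) go back to Loridan [11] and White [16]. Schütze, Coello and Talbi [13] proposed to compute the whole set $P_{Q,\epsilon}$ of such solutions by stochastic search. They proved that a simple archiver converges to this set in the Hausdorff distance, under assumptions on weakly efficient points and on the gradients of the objectives.

Later work bounded the size of the archive. The archiver of [14] keeps the assumptions (A1)–(A3) of [13], and its limit error is bounded in terms of the distance between the solution sets for two nearby tolerances. Further archivers with bounds on quality and cardinality are given in [15]. For one objective, the complexity of approximating level sets and near-optimal regions is studied in [1, 17], where the guarantees are set inclusions. Neither a comparison with nearby tolerances nor such inclusions need give Hausdorff convergence. Even for a piecewise linear problem, $P_{Q,\epsilon}$ can be far from $P_{Q,\epsilon'}$ for all $\epsilon'\ne\epsilon$ (Example 3.1).

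The aim of this paper is convergence at the prescribed tolerance, however degenerate it is. For tolerances with positive entries we prove the following.

1. One archiver converges for every tame problem and every tolerance, if the generator visits each open part of the domain infinitely often (Theorem 3.7). No differentiability or non-degeneracy is needed. The same archiver also converges for the problems admitted in [13], and its size can be kept below any prescribed nondecreasing unbounded sequence from some generation on.
2. For problems definable in a polynomially bounded structure, such as semialgebraic problems and analytic problems on a box, a selection from the sample has polynomially small error (Theorem 3.8).
3. For at least two objectives on a cube, a Denjoy–Carleman class admits a convergent black-box algorithm exactly when it is quasianalytic (Theorem 4.2). Thus our archiver converges on every such class on which any algorithm does. In particular, no algorithm converges for all $C^\infty$ problems.

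Several ideas are borrowed. Weighing a gain against a small loss is familiar from proper efficiency [8]. Relaxing an equation and a strict inequality on several interlaced scales is a device of Gabrielov and Vorobjov [7], who used it to study homotopy types. Thinning the archive by distance is taken from [14], and the selection rule in Theorem 3.8 is Lepski's method [10]. Topological obstructions to deciding a question in the limit appear in [2].

Section 2 collects the background. In Section 3 we construct the archiver and prove convergence. Section 4 determines the smoothness threshold, and Section 5 concludes.

## 2 Background

We consider the problem
$$\min_{x\in Q}F(x),\qquad F=(f_1,\dots,f_k):Q\to\mathbb R^k,\tag{MOP}$$
where $Q\subset\mathbb R^n$ is nonempty and compact and $F$ is continuous. Throughout, $\epsilon\in(0,\infty)^k$. An algorithm knows $Q$ and $\epsilon$, and learns about $F$ only by evaluating it.

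Inequalities between vectors are componentwise, and $\|\cdot\|$ is the maximum norm. We write
$$\operatorname{dist}(B,A)=\sup_{b\in B}\inf_{a\in A}\|a-b\|,\qquad d_H(A,B)=\max\{\operatorname{dist}(A,B),\operatorname{dist}(B,A)\}.$$
The distance from a point to the empty set is $\infty$. The modulus of continuity of $F$ is
$$\omega(t)=\max\{\|F(x)-F(y)\|:\ x,y\in Q,\ \|x-y\|\le t\}.$$

**Definition 2.1** Let $x,y\in Q$.

(a) $y$ *dominates* $x$ if $F(y)\le F(x)$ and $F(y)\ne F(x)$. The undominated points form the Pareto set $P_Q$.

(b) $y$ *$-\epsilon$-dominates* $x$, written $y\prec_{-\epsilon}x$, if $F(y)+\epsilon\le F(x)$ and $F(y)+\epsilon\ne F(x)$.

(c) The set of interest is $E:=P_{Q,\epsilon}=\{x\in Q:\text{ no }y\in Q\text{ satisfies }y\prec_{-\epsilon}x\}$.

Clearly $P_Q\subset E$. By compactness, for every $y\in Q$ there is $p\in P_Q$ with $F(p)\le F(y)$.

A stochastic search algorithm generates finite populations $P_0,P_1,\dots\subset Q$ and maintains archives $A_l\subset A_{l-1}\cup P_l$, with $A_{-1}=\emptyset$. On the generator we assume:

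**(G)** For every $x\in Q$ and $\delta>0$, with probability one, infinitely many populations meet the open ball $B_\delta(x)$.

In [13] only one visit to each ball is required. The two conditions are equivalent if $Q$ has no isolated points, because a dense subset of such a set stays dense when finitely many points are deleted. Otherwise, (G) can be enforced by offering again those isolated points of $Q$ that have already been generated.

**Theorem 2.2 ([13, Theorem 3.10])** Let $F$ be continuously differentiable, and assume:

- **(A1)** For every $x\in Q\setminus P_Q$ there is $y\in Q$ with $F(y)<F(x)$.
- **(A2)** For every $x\in Q\setminus\overline E$ there is $y\in Q$ with $F(y)+\epsilon<F(x)$.
- **(A3)** Every $x\in Q$ with $F(x)\in F(P_Q)+\epsilon$ is an interior point of $Q$ at which the objectives have a common descent direction.

Assume also that there is a common descent direction at each boundary point of $E$. If each ball centered in $Q$ is visited with probability one, then the archives
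$$A_l=\{x\in A_{l-1}\cup P_l:\text{ no }y\in A_{l-1}\cup P_l\text{ satisfies }y\prec_{-\epsilon}x\}\tag{1}$$
satisfy $d_H(E,A_l)\to0$ with probability one.

We replace these assumptions by one that does not involve $\epsilon$ and can usually be read off from the formulas of the model.

An *o-minimal structure* on the real field is a collection of subsets of the spaces $\mathbb R^m$, called *definable* sets, with the following properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. Anything obtained from definable data by a first-order formula with real parameters is definable; this covers closures, distances and suprema.

**Definition 2.3** An o-minimal structure is *polynomially bounded* if every definable function $\mathbb R\to\mathbb R$ is bounded near $+\infty$ by a power of its argument. It is *exponentially bounded* if every such function is bounded near $+\infty$ by an iterate of $\exp$. We call (MOP) *tame* if $F:Q\to\mathbb R^k$ is definable in some exponentially bounded o-minimal structure.

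The semialgebraic sets form a polynomially bounded structure. So does $\mathbb R_{\rm an}$, which contains the analytic functions on compact boxes. The structure $\mathbb R_{\rm an,exp}$ is exponentially bounded [4, 5]. Hence (MOP) is tame whenever its objectives and constraints are finite expressions in arithmetic operations, real powers, $\exp$, $\log$, $\min$, $\max$, and trigonometric functions of bounded arguments.

We use two standard facts [3, Chapters 3 and 4].

**(O1)** The domain of a definable function can be partitioned into finitely many definable cells on each of which the function is continuous. Cells are locally closed. In the plane, they are graphs of continuous definable functions, or bands between such graphs, over the pieces of a finite partition of $\mathbb R$ into points and intervals.

**(O2)** If $X\neq\emptyset$ is definable, then $\dim(\overline X\setminus X)<\dim X$. A definable subset of $\mathbb R^k$ without interior has dimension less than $k$. Only the empty set has negative dimension.

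It follows that the discontinuities of a definable function on $X\ne\emptyset$ form a set of dimension less than $\dim X$. Indeed, each of them lies in $\overline C\setminus C$ for one of the cells $C$ in (O1).

## 3 The Archiving Strategy

In this section we define a new dominance relation, show that it separates $E$ from the points far from $E$, and then prove convergence. We begin with the obstacle.

**Example 3.1** Let $Q=[0,6]$ and $\epsilon=(1,1)$. Let $F$ interpolate linearly the values
$$(0,0),\ (3,3),\ (1,1),\ (3,3),\ (1,2),\ (3,3),\ (2,1)$$
at $x=0,1,\dots,6$. Then $E=[0,\frac13]\cup\{2\}$.

(a) *Perturbing the tolerance does not help.* Let $\epsilon'\ne\epsilon$. If $\epsilon'\le\epsilon$, then $P_{Q,\epsilon'}\subset[0,\frac13]$. If $\epsilon_1'>1$, then $4\in P_{Q,\epsilon'}$, and if $\epsilon_2'>1$, then $6\in P_{Q,\epsilon'}$. So $d_H(E,P_{Q,\epsilon'})\ge\frac53$ in all cases. Likewise, the error bound of [14, Theorem 3.2], which is
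$$\max\{\Delta,\ \operatorname{dist}(F(P_{Q,\epsilon+(2\Delta,2\Delta)}),F(E))\},$$
is at least $1$ for every $\Delta>0$.

(b) *The archiver (1) fails with probability one under independent uniform sampling.* Put $\zeta(x)=3x$ on $[0,\frac13]$ and $\zeta(x)=2|x-2|$ on $[\frac32,\frac52]$. Almost surely the samples set infinitely many record minima of $\zeta$. Given the past, each record lies in $[0,\frac13]$ with probability $\frac14$. Such a record $-\epsilon$-dominates all earlier samples in $[\frac32,\frac52]$. Hence, with one sample per generation, $\operatorname{dist}(2,A_l)\ge\frac12$ infinitely often.

An archiver must therefore keep points near $2$ and reject points near $4$, although it may never see $0$, $2$ or $4$. For $z,w\in\mathbb R^k$ define the *gain* and the *violation*
$$u(z,w)=\max_i\,(z_i-w_i-\epsilon_i)^+,\qquad v(z,w)=\max_i\,(w_i+\epsilon_i-z_i)^+ .$$
Both are 1-Lipschitz in each argument, and
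$$y\prec_{-\epsilon}x\iff v(F(x),F(y))=0\ \text{ and }\ u(F(x),F(y))>0.\tag{2}$$

**Definition 3.2** A *ladder* $\Lambda$ is a list of $2k+2$ numbers
$$0<\rho<\delta_1<\tau_1<\dots<\delta_k<\tau_k<r.$$
We call $\rho$ its bottom and $r$ its top. For a positive function $\mu$, the ladder is *$\mu$-separated* if $a\le\mu(b)$ for all consecutive entries $a<b$. We write $y\prec_\Lambda x$ if, for some $i\in\{1,\dots,k\}$,
$$v(F(x),F(y))\le\delta_i\quad\text{and}\quad u(F(x),F(y))\ge\tau_i .$$

The next example explains why we use more than one pair of thresholds.

**Example 3.3** Let $\epsilon=(3,3)$, and let $F$ be the identity on the union $Q$ of the three segments
$$\{(-s,s)\},\qquad \{(0,-s)\},\qquad \{\epsilon+(-s,2s)\},\qquad 0\le s\le1.$$
Then $E$ consists of the first two segments. For $0<\delta<\frac12$, the point $x=\epsilon+(-2\delta,4\delta)$ has distance at least $2$ from $E$. If $v(x,y)\le\delta$, then $y=(-s,s)$ with $\delta\le s\le5\delta$, and so $u(x,y)\le3\delta$. A single test with thresholds $\delta$ and $\tau>3\delta$ therefore never rejects $x$.

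**Definition 3.4** Let $\Lambda$ be a ladder with bottom $\rho$.

(a) A point $p\in Q$ is *$\Lambda$-safe* if there are no $p',y\in Q$ with $\|p'-p\|\le\rho$ and $y\prec_\Lambda p'$.

(b) A point $x\in Q$ is *$\Lambda$-exposed* if there is $y\in P_Q$ such that $y'\prec_\Lambda x$ for all $y'\in Q$ with $\|y'-y\|\le\rho$.

We need a simple uniformity statement.

**Lemma 3.5** Let $T:(0,1]^2\to(0,\infty)$ be definable in an o-minimal structure. There are $r_0\in(0,1)$ and a definable $\mu:(0,r_0]\to(0,\infty)$ with the following property. In every $\mu$-separated ladder with top $r\le r_0$, all consecutive entries $a<b$ satisfy $a\le T(r,b)$.

*Proof:* By (O1), there are $r_0\in(0,1)$ and a continuous definable function $\psi$ on $(0,r_0]$, with $0<\psi(r)\le r$, such that $T$ is continuous on
$$\{(r,b):0<r\le r_0,\ 0<b\le\psi(r)\}.$$
For $b\in(0,r_0]$, the set $\{r\in(0,r_0]:\psi(r)\ge b\}$ is a closed subset of $[b,r_0]$. Let $m(b)>0$ be the minimum of $T(\cdot,b)$ on this set, with $m(b)=1$ if the set is empty. Put
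$$\mu(b)=\min\{\psi(b),\,m(b),\,T(b,b)\}.$$
Let $a<b$ be consecutive entries of a ladder as in the statement. If $b=r$, then $a\le\mu(r)\le T(r,r)$. Otherwise $b\le\tau_k\le\mu(r)\le\psi(r)$, and hence $a\le m(b)\le T(r,b)$. ∎

The following lemma is the main step.

**Lemma 3.6** Let $F$ be definable in an o-minimal structure. There are $r_0\in(0,1)$, a definable $\mu:(0,r_0]\to(0,\infty)$, and compact sets $N_r\subset E$, which grow as $r$ decreases and satisfy $\operatorname{dist}(E,N_r)\le r$, such that for every $\mu$-separated ladder $\Lambda$ with top $r\le r_0$:

(a) every point of $N_r$ is $\Lambda$-safe;

(b) every $x\in Q$ with $\operatorname{dist}(x,E)\ge r$ is $\Lambda$-exposed.

*Proof:* **Step 1: the sets $N_r$.** The set $E$ is definable. Partition it into finitely many cells $C$, and for $t>0$ put
$$K_t=\bigcup_C\{x\in\overline C:\operatorname{dist}(x,\overline C\setminus C)\ge t\}.$$
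These sets are compact and contained in $E$. They increase to $E$ as $t\downarrow0$, because each $\overline C\setminus C$ is closed. Since $E$ is bounded, it has a finite $r$-net, and this net lies in some $K_t$. For $r\in(0,1]$ we can therefore define
$$t(r)=\tfrac12\sup\{t\in(0,1]:\operatorname{dist}(E,K_t)\le r\},\qquad N_r=K_{t(r)}.$$
This definable family has the required monotonicity and density.

**Step 2: where the gain degenerates.** For $z\in F(Q\setminus E)$ let
$$U(z)=\max\{\|z-\epsilon-F(y)\|:\ y\in Q,\ F(y)+\epsilon\le z\}.$$
This function is definable and strictly positive. Lowering $F(y)$ preserves the constraint and does not decrease the norm. So the maximum is attained at some $y\in P_Q$, and for this $y$,
$$v(z,F(y))=0,\qquad u(z,F(y))=U(z).\tag{3}$$

For $r\in(0,1]$ define
$$Z_1^r=F(\{x\in Q:\operatorname{dist}(x,E)\ge r\}),\qquad Z_{i+1}^r=\bigcap_{t>0}\overline{\{z\in Z_i^r:U(z)\le t\}} .$$
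These sets are compact and decrease with $i$. For each $i$ they form a definable family in $r$. We claim that
$$Z_{k+1}^r=\emptyset.\tag{4}$$

Let $Y=F(P_Q)$ and $z\in Z_2^r$. There are $z_m\to z$ with $U(z_m)\to0$. Since $\operatorname{dist}(z_m-\epsilon,Y)\le U(z_m)$, we get $z-\epsilon\in\overline Y$. On the other hand, $U(z)>0$ means that some value of $F$ dominates $z-\epsilon$, so $z-\epsilon\notin Y$. Thus
$$Z_2^r\subset\epsilon+(\overline Y\setminus Y).$$
No point of $Y$ dominates another, so $Y$ has no interior. By (O2), $\dim Z_2^r\le k-2$.

Since $U>0$, the restriction of $U$ to $Z_i^r$ is discontinuous at every point of $Z_{i+1}^r$. Hence $\dim Z_{i+1}^r<\dim Z_i^r$ whenever $Z_i^r\ne\emptyset$. This proves (4).

**Step 3: the choice of $\mu$.** Fix $r,b\in(0,1]$ and consider the following conditions on $a>0$.

- **(C1)** $\omega(a)\le b/2$.
- **(C2)** For $1\le i\le k$, every $z\in Z_i^r$ with $U(z)\le2a$ lies within $b/(2k)$ of a point of $Z_{i+1}^r$.
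- **(C3)** If $p\in N_r$, $y\in Q$ and $v(F(p),F(y))\le2a$, then $u(F(p),F(y))<b/2$.

Each condition is preserved when $a$ decreases, and each holds for small $a$. For (C1), this is uniform continuity. If (C2) failed for arbitrarily small $a$, then for some $i$ there would be $z_m\in Z_i^r$ with $U(z_m)\to0$ and $\operatorname{dist}(z_m,Z_{i+1}^r)>b/(2k)$. But this sequence has an accumulation point, which lies in $Z_{i+1}^r$. For (C3), the set
$$\{(p,y)\in N_r\times Q:u(F(p),F(y))\ge b/2\}$$
is compact. By (2) and $N_r\subset E$, the continuous function $v(F(p),F(y))$ is positive on it, and hence bounded away from zero.

Let $T(r,b)$ be half the supremum of the $a\in(0,1]$ that satisfy (C1)–(C3). Then $T$ is positive and definable. Take $r_0$ and $\mu$ from Lemma 3.5, and let $\Lambda$ be a $\mu$-separated ladder with top $r\le r_0$. Then (C1)–(C3) hold for each pair $(a,b)$ of consecutive entries. In particular,
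$$\omega(\rho)\le\delta_1/2.\tag{5}$$

**Step 4: proof of (a).** Let $p\in N_r$ and $\|p'-p\|\le\rho$. Suppose that $y\prec_\Lambda p'$, with index $i$. By (5),
$$v(F(p),F(y))\le\delta_i+\delta_1/2\le2\delta_i,\qquad u(F(p),F(y))\ge\tau_i-\delta_1/2\ge\tau_i/2 .$$
This contradicts (C3) for the pair $(\delta_i,\tau_i)$.

**Step 5: proof of (b).** Let $\operatorname{dist}(x,E)\ge r$ and start with $z_1=F(x)\in Z_1^r$. Given $z_i\in Z_i^r$, stop if $U(z_i)>2\tau_i$. If we do not stop and $i<k$, then (C2) for the pair $(\tau_i,\delta_{i+1})$ provides $z_{i+1}\in Z_{i+1}^r$ with
$$\|z_{i+1}-z_i\|\le\delta_{i+1}/(2k).$$
If $i=k$ is reached, we must stop, by (4) and by (C2) for the pair $(\tau_k,r)$. So for some $i\le k$,
$$U(z_i)>2\tau_i,\qquad \|z_i-F(x)\|\le\delta_i/2 .$$
Choose $y\in P_Q$ satisfying (3) for $z_i$. If $y'\in Q$ and $\|y'-y\|\le\rho$, then (5) gives
$$v(F(x),F(y'))\le\delta_i/2+\delta_1/2\le\delta_i,\qquad u(F(x),F(y'))\ge2\tau_i-\delta_i\ge\tau_i .$$
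Thus $y'\prec_\Lambda x$, and $x$ is $\Lambda$-exposed. ∎

The archiver does not know $\mu$, so it works in stages $j=1,2,\dots$ with steeper and steeper ladders. Let $e_m$ be the $m$-fold iterate of the increasing map $t\mapsto e^{-1/t}$, with $e_0(t)=t$. Note that $e_{m+1}<e_m$. Let $\Lambda_j$ be the ladder with entries
$$e_{mj}(2^{-j}),\qquad m=2k+1,\,2k,\,\dots,\,0.\tag{6}$$
Its top is $r_j=2^{-j}$, and its bottom $\rho_j$ decreases with $j$. Put $\sigma_j=\rho_{j+1}/2$.

**Algorithm 1** (update of the archive $A$ by a population $P$ during stage $j$)

1. For each $p\in P$ in turn, add $p$ to $A$ if $\operatorname{dist}(p,A)>\sigma_j$.
2. Return $\{x\in A:\text{ no }y\in A\text{ satisfies }y\prec_{\Lambda_j}x\}$.

It remains to time the stages. Fix any nondecreasing sequence $m_l\to\infty$. For each $j$, fix a finite cover of $Q$ by open balls of radius $\sigma_j/2$ centered in $Q$. Stage 1 begins with generation $0$. Stage $j+1$ begins with the first generation $l$ such that

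- every ball of the $j$th cover has been met by an earlier population of stage $j$, and
- $m_l\ge(1+\operatorname{diam}Q/\sigma_{j+1})^n$.

None of these choices depends on $F$.

**Theorem 3.7** Let $Q$ be compact, $F$ continuous and $\epsilon\in(0,\infty)^k$, and let the generator satisfy (G). Suppose that at least one of the following holds:

(i) the problem is tame;

(ii) (A2) and (A3) hold;

(iii) $k=1$ and $F$ is Hölder continuous.

Then the archives of Algorithm 1 satisfy
$$\lim_{l\to\infty}d_H(P_{Q,\epsilon},A_l)=0\quad\text{with probability one.}$$
Moreover, $|A_l|\le m_l$ from the second stage on.

*Proof:* During stage $j$, the members of the archive are more than $\sigma_j$ apart. Hence there are at most $(1+\operatorname{diam}Q/\sigma_j)^n$ of them, which gives the size bound. By (G), with probability one every stage ends. We fix such a run.

We first show that convergence follows from two properties.

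- **(S1)** There is a dense subset $D$ of $E$, each point of which is $\Lambda_j$-safe for all large $j$.
- **(S2)** For every $R>0$ and all large $j$, every $x\in Q$ with $\operatorname{dist}(x,E)\ge R$ is $\Lambda_j$-exposed.

Let $p$ be both $\Lambda_{j-1}$-safe and $\Lambda_j$-safe. During stage $j-1$, some generated point lies within $\sigma_{j-1}$ of $p$. After that point has been processed in line 1, the set $A$ contains a point $a$ with
$$\|a-p\|\le2\sigma_{j-1}=\rho_j\le\rho_{j-1}.$$
By safety, $a$ is removed neither in stage $j-1$ nor in stage $j$. Therefore
$$\operatorname{dist}(p,A)\le\rho_j\quad\text{throughout stage }j.\tag{7}$$

If $p\in P_Q$ and $y\in Q$, then $f_i(y)\ge f_i(p)$ for some $i$, so $v(F(p),F(y))\ge\min_i\epsilon_i$. Thus all Pareto points are $\Lambda_j$-safe as soon as $\omega(\rho_j)+r_j\le\min_i\epsilon_i$. For large $j$, (7) consequently holds for all Pareto points at once, and line 2 removes every $\Lambda_j$-exposed point. By (S2), $\operatorname{dist}(A_l,E)\to0$.

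Given $R>0$, choose a finite $R$-net of $E$ in $D$. By (S1), (7) holds for all points of this net when $j$ is large. Then $\operatorname{dist}(E,A_l)\le R+\rho_j$ during stage $j$. Hence $\operatorname{dist}(E,A_l)\to0$ as well.

We now verify (S1) and (S2).

*Case (i).* Take $\mu$, $r_0$ and $N_r$ from Lemma 3.6. Exponential boundedness, applied to $s\mapsto1/\mu(1/s)$, gives an $m$ such that $\mu(t)\ge e_m(t)$ for all small $t$. Consecutive entries $a<b$ of $\Lambda_j$ satisfy $a=e_j(b)$ and $b\le2^{-j}$. So for large $j$ the ladder $\Lambda_j$ is $\mu$-separated and has top at most $r_0$. The lemma gives (S1), with $D=\bigcup_rN_r$, and (S2).

*Case (ii).* Let $D$ be the set of $x\in Q$ for which no $y\in Q$ satisfies $F(y)+\epsilon\le F(x)$. Then $D\subset E$. For $x\in D$ we have $\min_yv(F(x),F(y))>0$, so $x$ is $\Lambda_j$-safe for large $j$.

Let $x\in E\setminus D$. Then $F(x)=F(y)+\epsilon$ for some $y$. This $y$ is a Pareto point, since a point dominating $y$ would $-\epsilon$-dominate $x$. By (A3), there are $x'\in Q$ arbitrarily close to $x$ with $F(x')<F(x)$. They belong to $D$, because otherwise $x$ would be $-\epsilon$-dominated. This proves (S1).

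By (A2), the continuous function
$$x\mapsto\max_{y\in Q}\min_i\,(f_i(x)-f_i(y)-\epsilon_i)$$
is at least some $c>0$ on the compact set $\{x\in Q:\operatorname{dist}(x,E)\ge R\}$. For $x$ in this set, choose a maximizer $y\in P_Q$. If $\omega(\rho_j)\le c/2$ and $\|y'-y\|\le\rho_j$, then $v(F(x),F(y'))=0$ and $u(F(x),F(y'))\ge c/2$. Once also $r_j\le c/2$, this gives (S2).

*Case (iii).* Here $E=\{x\in Q:F(x)\le\min F+\epsilon\}$. So (A2) holds, and (S2) follows as in case (ii). For $p\in E$ we have $u(F(p),F(y))=0$ for all $y$. The two lowest entries of $\Lambda_j$ satisfy $\rho_j\le e^{-1/\delta_1}$, so Hölder continuity gives $\omega(\rho_j)\le\delta_1<\tau_1$ for large $j$. Then every point of $E$ is $\Lambda_j$-safe, which gives (S1). ∎

The schedule (6) is very slow, since it has to serve all tame problems. In a polynomially bounded structure one can do much better by storing the sample and choosing the ladder from the data.

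Let $S\subset Q$ be finite, and let $h\in(0,1/e)$ be a known bound with $\operatorname{dist}(Q,S)\le h$. For each integer $p\ge2$, let $\Lambda^p$ be the ladder with entries $h^{1/p^m}$, $m=0,\dots,2k+1$. Denote its top by $R_p$, and put
$$S^p=\{x\in S:\text{ no }y\in S\text{ satisfies }y\prec_{\Lambda^p}x\}.$$
Let $\bar p$ be the largest $p$ with $R_p\le1/\log(1/h)$. Let $\hat p$ be the smallest $p\in\{2,\dots,\bar p\}$ such that
$$d_H(S^p,S^q)\le4R_q\quad\text{for all }q\text{ with }p<q\le\bar p.\tag{8}$$
The selected set is $\hat S=S^{\hat p}$. If $\bar p$ does not exist, put $\hat S=S$.

**Theorem 3.8** Let $Q$ be compact, and let $F$ be continuous and definable in a polynomially bounded o-minimal structure. For every $\epsilon\in(0,\infty)^k$ there are $c,h_0>0$, depending on $Q$, $F$ and $\epsilon$, such that
$$d_H(P_{Q,\epsilon},\hat S)\le6h^c$$
for all $h\in(0,h_0]$ and all finite $S\subset Q$ with $\operatorname{dist}(Q,S)\le h$.

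*Proof:* Take $\mu$ and $r_0$ from Lemma 3.6. After decreasing $r_0$, polynomial boundedness gives an integer $p_0\ge2$ with $\mu(t)\ge t^{p_0}$ on $(0,r_0]$. For small $h$ we have $\bar p\ge p_0$ and $R_{\bar p}\le r_0$. Since $R_q$ increases with $q$, the lemma then applies to $\Lambda^q$ for all $p_0\le q\le\bar p$.

The set $S$ has a point within $h$ of every point of $Q$. So part (b) of the lemma gives $\operatorname{dist}(S^q,E)\le R_q$, and part (a) gives $\operatorname{dist}(E,S^q)\le R_q+h$. Thus
$$d_H(E,S^q)\le2R_q\qquad(p_0\le q\le\bar p).$$
By the triangle inequality, $p_0$ satisfies (8), and hence $\hat p\le p_0$. It follows that
$$d_H(E,\hat S)\le d_H(E,S^{p_0})+d_H(S^{p_0},S^{\hat p})\le6R_{p_0}.$$
This is the claim, with $c=p_0^{-(2k+1)}$. ∎

**Remark 3.9** (a) For $N$ independent uniform samples from a box, $\operatorname{dist}(Q,S)=O((\log N/N)^{1/n})$ almost surely. Taking $h=\operatorname{dist}(Q,S)$ in Theorem 3.8 then gives an error $O(N^{-c'})$ almost surely, for some $c'>0$. The selection rule does not use the exponent.

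(b) By uniform continuity, Theorem 3.7 also gives $d_H(F(P_{Q,\epsilon}),F(A_l))\to0$.

## 4 The Smoothness Threshold

Here we show that tameness cannot be replaced by infinite differentiability, and we locate the transition between analytic and $C^\infty$ objectives.

Let $Q=[0,1]^n$. Let $M=(M_j)_{j\ge0}$ be a sequence with $M_0=1$ such that $M_j/j!$ is nondecreasing and logarithmically convex. The *Denjoy–Carleman class* $C^M$ consists of the restrictions to $Q$ of smooth functions $f$ that satisfy
$$|\partial^\alpha f|\le K^{|\alpha|+1}M_{|\alpha|}\quad\text{for all }\alpha$$
on a neighborhood of $Q$, for some constant $K$. By the Denjoy–Carleman theorem, the class is quasianalytic (its members are determined by their Taylor series at a point) exactly when $\sum_jM_j/M_{j+1}=\infty$. The choice $M_j=j!$ gives the analytic functions. The choices $M_j=(j!)^s$ with $s>1$ give the Gevrey classes, which are not quasianalytic.

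**Theorem 4.1 ([12])** If $\sum_jM_j/M_{j+1}=\infty$, then the functions in $C^M$ are definable in a polynomially bounded o-minimal structure.

A *black-box algorithm* queries points of $Q$ and receives the value of $F$ and of all its derivatives there. It returns nonempty finite sets $A_0,A_1,\dots\subset Q$, each after finitely many queries. All its decisions are measurable functions of a random seed and of the previous answers. Its memory is unlimited, and it need not have queried the points that it returns.

**Theorem 4.2** Let $Q=[0,1]^n$, $k\ge2$ and $\epsilon\in(0,\infty)^k$, and let $M$ be as above. The following are equivalent.

(a) $\sum_jM_j/M_{j+1}=\infty$.

(b) For every $F\in(C^M)^k$ and every generator satisfying (G), the archives of Algorithm 1 converge to $P_{Q,\epsilon}$ in the Hausdorff distance with probability one.

(c) Some black-box algorithm satisfies $d_H(P_{Q,\epsilon},A_l)\to0$ in probability for every $F\in(C^M)^k$.

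*Proof:* Theorems 4.1 and 3.7 show that (a) implies (b). Uniform sampling shows that (b) implies (c). We now assume that the series converges and that an algorithm as in (c) exists, and derive a contradiction.

**Step 1: bump functions.** For smooth $\varphi:\mathbb R\to\mathbb R$ put
$$\|\varphi\|_M=\sup_{j\ge0}\frac{\sup|\varphi^{(j)}|}{2^jM_j}.$$
We use [9, Theorem 1.3.5]: if $a_0\ge a_1\ge\dots>0$ has a finite sum $a$, then there is a smooth $\varphi\ge0$ with integral $1$, supported in $[0,a]$, such that $|\varphi^{(j)}|\le2^j/(a_0\cdots a_j)$ for all $j$.

Take $a_0=b$ and $a_j=\min\{b,M_{j-1}/M_j\}$ for $j\ge1$. This sequence is nonincreasing, and its sum tends to $0$ as $b\to0$. For fixed $b$ we have $a_j=M_{j-1}/M_j$ for all but finitely many $j$, so $\|\varphi\|_M<\infty$. Thus there are bumps of finite norm with arbitrarily small support.

For an open interval $I$, choose countably many translates of such bumps that are supported in $I$ and whose positivity sets cover $I$. Summing them with small positive weights gives a function $\varphi_I$ of finite norm. It is positive on $I$, and it vanishes with all derivatives outside $I$.

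Let $\mathcal I$ be the countable set of open intervals with rational endpoints contained in $(0,\frac34)$. Rescale the functions so that $\sum_{I\in\mathcal I}\|\varphi_I\|_M<\infty$. Let $\chi$ be the multiple of a primitive of $\varphi_{(1/2,3/4)}$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. It also has finite norm.

For $\mathcal A\subset\mathcal I$, define $F_{\mathcal A}\in(C^M)^k$ by
$$f_1(x)=\epsilon_1\Big(\chi(x_1)+\sum_{I\in\mathcal A}\varphi_I(x_1)\Big),\qquad f_i(x)=\epsilon_i\big(\chi(x_1)-\varphi_{(0,1/2)}(x_1)\big)\quad(i\ge2).$$

**Step 2: points that are never queried.** Call $\mathcal A$ *point-finite* if each real number lies in only finitely many of its members. The answer to a query $x$ depends only on those members that contain $x_1$. For point-finite $\mathcal A$, it therefore equals the answer for some finite subfamily of $\mathcal I$.

Consider a finite, possibly empty, sequence $(\mathcal A_1,\dots,\mathcal A_s)$ of finite subfamilies. Run the algorithm, answering its $t$th query according to $F_{\mathcal A_t}$. Record the first coordinate of query number $s+1$, or $0$ if there is no such query. This defines countably many random variables, each of which has at most countably many atoms. Choose
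$$\tfrac12>\xi_1>\xi_2>\cdots\to0$$
outside all these atoms. Then, for almost every seed, the algorithm never queries a point with first coordinate in $\{\xi_1,\xi_2,\dots\}$ on any problem $F_{\mathcal A}$ with $\mathcal A$ point-finite.

**Step 3: a compact family of problems.** Choose a point-finite $\mathcal A^*\subset\mathcal I$ whose union is $(0,\frac34)\setminus\{\xi_1,\xi_2,\dots\}$. To obtain one, take in each component of this open set an increasing sequence of rationals $(q_i)_{i\in\mathbb Z}$ that tends to the two endpoints, and use the intervals $(q_{i-1},q_{i+1})$.

For each $m$, choose intervals $J_{m,1}\supset J_{m,2}\supset\cdots$ in $\mathcal I$ with intersection $\{\xi_m\}$, such that the $J_{m,1}$ are pairwise disjoint. Let $\Theta=(\mathbb N\cup\{\infty\})^{\mathbb N}$, where each factor is the one-point compactification of $\mathbb N=\{1,2,\dots\}$. This is a compact metrizable space. For $\theta\in\Theta$, let $F_\theta$ be the problem given by the point-finite family
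$$\mathcal A^*\cup\{J_{m,\theta_m}:\theta_m<\infty\},$$
and let $E_\theta$ be its set $P_{Q,\epsilon}$.

On the slab $\{x\in Q:x_1\ge\frac34\}$ we have $F_\theta=\epsilon$. So the points of the slab are $-\epsilon$-dominated exactly when some $y$ satisfies $F_\theta(y)\le0$ and $F_\theta(y)\ne0$. The first objective is nonnegative, and it vanishes in exactly two cases:

- $y_1=0$, where $F_\theta(y)=0$;
- $y_1=\xi_m$ with $\theta_m=\infty$, where all other objectives are negative.

Since $k\ge2$, the point $x^*=(1,\dots,1)$ satisfies
$$\operatorname{dist}(x^*,E_\theta)=0\ \text{ if all }\theta_m\text{ are finite},\qquad \operatorname{dist}(x^*,E_\theta)\ge\tfrac14\ \text{ otherwise}.$$
Both cases occur on dense subsets of $\Theta$. Hence $\Phi(\theta)=\operatorname{dist}(x^*,E_\theta)$ is continuous nowhere.

**Step 4: the contradiction.** Let $\Phi_l(\theta)$ be the expectation of $\operatorname{dist}(x^*,A_l)\in[0,1]$ when the algorithm is run on $F_\theta$.

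A number $t\notin\{\xi_1,\xi_2,\dots\}$ lies in only finitely many of the intervals $J_{m,i}$. So the answer at a point with first coordinate $t$ is a locally constant function of $\theta$. Fix $\theta$. By Step 2, for almost every seed, the finitely many queries that precede the output $A_l$ are all of this kind. For such a seed, the run up to $A_l$ is the same for all parameters in a neighborhood of $\theta$. By dominated convergence, $\Phi_l$ is continuous.

By (c), $\Phi_l\to\Phi$ pointwise. Baire's theorem [6, Chapter 24] states that a pointwise limit of continuous real functions on a nonempty compact metric space has a point of continuity. This contradicts Step 3. ∎

**Remark 4.3** Taking $M_j=(j!)^2$ shows that, for $k\ge2$ and any fixed tolerance, every black-box algorithm fails on some $C^\infty$ problem. So no choice of archiver or generator allows the assumptions of Theorem 2.2 simply to be deleted. The restriction to $k\ge2$ is essential, by Theorem 3.7(iii).

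## 5 Conclusion and Future Work

We have constructed an archiver that, under condition (G), converges to $P_{Q,\epsilon}$ for every tame problem and every tolerance with positive entries. Among the Denjoy–Carleman classes on a cube, with at least two objectives, it converges exactly on those classes on which some black-box algorithm does.

These results are asymptotic. The schedule (6) is not meant for practical use, and we have made no numerical experiments. The exponent in Theorem 3.8 is not explicit, and we do not claim that it is optimal. It would be useful to bound it in terms of the degrees of a semialgebraic problem, and to attain a polynomial rate without storing the sample.
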